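\documentclass[10pt,journal,onecolumn]{IEEEtran}
\usepackage[noadjust]{cite}
\usepackage{amsmath,amssymb,amsthm}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{corollary}[theorem]{Corollary}
\newcommand{\F}{\mathbb{F}}
\DeclareMathOperator{\rk}{rk}
\DeclareMathOperator{\crk}{corank}
\DeclareMathOperator{\dist}{dist}
\begin{document}
\title{On Slowly Decaying and Prescribed Dependence of the Linear Coding Capacity on the Characteristic of the Field}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
Let $C_p$ be the linear coding capacity of a network over fields of characteristic $p$. We show that the influence of $p$ on one fixed network can decay as slowly as a power of $1/\log p$, and that it can be prescribed exactly. For every set $P$ of primes in NP and every positive rational $k/n$, there is a network with $C_p=k/n$ for $p\notin P$ and $C_p\geq k/n+\Omega((\log p)^{-A})$ for $p\in P$, where $A$ depends on $P$. Further, let $c_0,c_2,c_3,c_5,\ldots$ be positive reals which are computable to $\nu$ bits in space $o(\nu)+O(\log\log p)$ and satisfy $c_0-O(p^{-A})\leq c_p\leq c_0+O((\log p)^{-A})$, with $A$ sufficiently large in terms of the space bound. Then some network has $C_p=c_p$ in every characteristic. Near-optimal codes for these networks store the binary expansion of their own characteristic. The converse rests on a polynomial stability bound for almost commuting idempotents in the rank metric. The networks also give one-parameter linear rank inequalities whose best constant is known exactly in every characteristic. We do not decide whether $C_p$ must converge as $p\to\infty$.
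\end{abstract}

\section{Introduction}
Network coding began with the work of Ahlswede \textit{et al.} \cite{acly}, and Li \textit{et al.} \cite{lyc} proved soon afterwards that linear codes are optimal for multicast. With general demands the choice of the field matters \cite{insuff}. Connelly and Zeger \cite{cz} showed that it affects the linear coding capacity only through its characteristic. Every network $\mathcal N$ thus defines a function $p\mapsto C_p(\mathcal N)$. We ask which functions arise, and in particular how quickly a fixed network must lose the ability to tell large primes apart. We first review the earlier work.

\begin{itemize}
\item \textit{Dependency on the characteristic of the field}\\
Any finite or co-finite set of primes is the set of characteristics over which some network is scalar linearly solvable \cite{poly}, or vector linearly solvable \cite{raidey}. Das and Rai \cite{dasrai}, whose paper is our starting point, obtained the same statement at every positive rational rate. Large gaps between two characteristics are obtained in \cite{bkl}. Each of these constructions singles out finitely many primes, and the network changes when these primes change.

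Outside network coding, Grabowski \cite{grab} used Turing machines to prescribe von Neumann dimensions, and Grabowski and Schick \cite{gs} found a complex whose homology gradient takes infinitely many values as the field varies. Those quantities are normalized ranks of given operators. A capacity is an optimum over all codes, including codes which violate the intended structure on a part of the block. Wydaeghe \cite{wyd} has recently prescribed capacities of Gaussian networks, using real projections and geometrically weighted blocks.

\item \textit{Characteristic-dependent linear rank inequalities}\\
Inequalities valid over finite or co-finite sets of characteristics appear in \cite{bkl,dfz,dasrai,pena}. Sun \cite{sun} proved that no finite list generates the linear rank inequalities in twenty variables. Like \cite{kpy}, that work encodes matrix equations by subspaces, and we use such an encoding too.
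\end{itemize}

\subsection{Contributions of this paper}
Below, $|p|$ is the number of binary digits of $p$.
\begin{itemize}
\item \textit{First contribution of the paper}\\
For any set $P$ of primes in NP, we construct a network whose linear coding capacity is exactly $k/n$ outside $P$ and at least $(k/n)(1+|p|^{-A})$ on $P$, with $A$ depending on $P$ (Theorem~\ref{thm:np}).

Reducing fixed integer matrices modulo $p$ cannot produce such slow decay. If an $N\times N$ integer matrix has rows of norm at most $H$ and loses rank $\delta_pN$ modulo $p$, Hadamard's inequality gives $\sum_p\delta_p\log p\leq\log H$. Our network instead rewards a code for storing the digits of its own characteristic. A code may try to store non-commuting matrices in place of digits, and Lemma~\ref{lem:idem} limits what it gains by doing so.

\item \textit{Second contribution of the paper}\\
We realize exactly, in all characteristics at once, every positive sequence $c_p$ which is computable to $\nu$ bits in space $o(\nu)+\kappa\log|p|$ and lies between $c_0-O(p^{-A})$ and $c_0+O(|p|^{-A})$, where $A=A(\kappa)$ (Theorem~\ref{thm:real}). In particular, a network need not have a best finite field. We also obtain linear rank inequalities which are sharp in every characteristic (Theorem~\ref{thm:ineq}).
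\end{itemize}

These conditions are sufficient, and we do not claim a characterization. Some restrictions are unavoidable. There are only countably many networks, and $\liminf_pC_p\geq C_0$ because a rational code can be reduced modulo almost every prime. The exponent $A$ is large, and in our networks several terminals may demand the same message.

\subsection{Organization of the paper}
Section~\ref{sec:pre} fixes the definitions. Section~\ref{sec:prog} turns rank minimization problems, and then infinite series of ranks, into capacities. The main theorems are proved in Section~\ref{sec:main}, and the inequalities in Section~\ref{sec:ineq}. Three longer proofs are placed in the appendices.

\section{Preliminaries}\label{sec:pre}
A network is a finite directed acyclic multigraph in which each source generates one message and each terminal demands one message. In a $(k,n)$ fractional linear code over a field $\F$, messages lie in $\F^k$, and each edge carries a vector of $\F^n$ which is a linear function of the inputs of its tail. The code is a solution if all terminals recover their demands. The linear coding capacity is the supremum of $k/n$ over all solutions.

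We use index coding networks \cite{bbjk}. A \emph{pattern} $G$ is a non-empty finite array with entries $I$, $0$ and $*$, having exactly one $I$ in each row. For a row $r$, let $w(r)$ be the column of its $I$, and $S(r)$ the set of columns of its $*$'s. A \emph{$k$-fitting matrix} replaces $I$, $0$ and $*$ by identity, zero and arbitrary $k\times k$ blocks respectively. Let $\beta_\F(G)$ be the infimum of $(\text{rank})/k$ over all fitting matrices.

The network $\mathcal N(G,\mu)$ has a source for each column, a terminal demanding $w(r)$ for each row $r$, and two further nodes $u,v$. There are $\mu$ parallel edges from each source to $u$, from $u$ to $v$, from $v$ to each terminal, and from each source in $S(r)$ to the terminal $r$.

\begin{lemma}\label{lem:net}
The number $\beta_\F(G)=\beta_p(G)$ depends only on the characteristic $p$ of $\F$, and $C_p(\mathcal N(G,\mu))=\mu/\beta_p(G)$.
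\end{lemma}
\begin{IEEEproof}
The entries of a fitting matrix generate an algebra over the prime field. Reduction modulo a maximal ideal does not raise the rank, and gives a matrix over an extension of some finite degree $e$. Replacing its entries by $e\times e$ matrices multiplies both the rank and $k$ by $e$. This proves the first claim.

In a $(k,n)$ solution, the decoders produce the rows of a $k$-fitting matrix from the $\mu n$ symbols sent from $u$ to $v$. Conversely, a $k$-fitting matrix has rank $\rho\geq k$, and $\mu$ copies of a basis of its row space give a $(\mu k,\rho)$ solution.
\end{IEEEproof}

So we may take fields to be algebraically closed. Let $\mathcal F$ be the set of functions $p\mapsto\beta_p(G)/\mu$, where $p$ is a prime or $0$. The reciprocal of any member of $\mathcal F$ is the linear coding capacity of a network.

\begin{lemma}\label{lem:closed}
$\mathcal F$ is closed under sums, products and multiplication by positive rationals.
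\end{lemma}
\begin{IEEEproof}
Placing patterns block-diagonally adds their values of $\beta_p$. This gives sums and rational multiples. For products we follow Bukh and Cox \cite{bc}. Let an entry of $G\otimes G'$ be $0$ if either factor is $0$, be $I$ if both are $I$, and be $*$ otherwise. Kronecker products give $\beta_p(G\otimes G')\leq\beta_p(G)\beta_p(G')$.

Now split a $k$-fitting matrix of $G\otimes G'$ into blocks $B_{rj}$ indexed by the positions of $G$. Each $B_{r,w(r)}$ fits $G'$, so its rank is at least $\rho=\lceil k\beta_p(G')\rceil$. For generic matrices $Q_j$ with $\rho$ columns, each $B_{r,w(r)}Q_{w(r)}$ has a left inverse $P_r$. The matrix $(P_rB_{rj}Q_j)$ is $\rho$-fitting for $G$. Hence the original rank is at least $\rho\beta_p(G)$.
\end{IEEEproof}

A family of reals $t_\omega$ is \emph{computable in space $o(\nu)+\sigma(\omega)$} if a Turing machine, given $\omega$ and $1^\nu$ on a read-only tape, prints $t_\omega$ to within $2^{-\nu}$ using at most $\eta(\nu)+\sigma(\omega)$ cells of a binary work tape. Here $\eta(\nu)=o(\nu)$ does not depend on $\omega$. Space-bounded algorithms can be composed by recomputing intermediate bits. Iterated sums, iterated products and quotients of $O(\nu)$-bit numbers need space $O(\log\nu)$ \cite{hab}.

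\section{A network whose linear coding capacity is given by a series of ranks}\label{sec:prog}
\subsection{From rank minimization to capacity}
A \emph{program} consists of finitely many \emph{relations}, which are integer polynomials in non-commuting variables, and an $h\times h$ \emph{objective} matrix $Y$. Each entry of $Y$ is a signed sum of at most $h+1$ monomials of degree at most two. When $N\times N$ matrices are substituted for the variables, the \emph{defect} $d$ is the largest rank of a relation. The program has \emph{value} $(x_p)$ with \emph{constant} $L$ if the following hold over every algebraically closed field of every characteristic $p$.
\begin{enumerate}
\item Every substitution satisfies $\rk Y\geq x_pN-Ld$.
\item For every $\epsilon>0$, some substitution has $d\leq\epsilon N$ and $\rk Y\leq(x_p+\epsilon)N$.
\end{enumerate}

\begin{lemma}\label{lem:exact}
If a program has value $(x_p)$ with constant $L$, then $(b+x_p)\in\mathcal F$ for some positive integer $b=O(L+h^3)$. The implied constant depends only on the relations.
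\end{lemma}
The proof is given in Appendix~\ref{app:exact}.

\begin{corollary}\label{cor:finite}
$\mathcal F$ contains every function $y$ with positive rational values such that $y_p=y_0$ for all but finitely many $p$.
\end{corollary}
\begin{IEEEproof}
With objective $X$, the relation $X-q$ gives value $1$ where $q\neq0$ in the field and value $0$ elsewhere. The relation $X-1+qX'$ gives the complementary values. Partition the characteristics into the exceptional primes of $y$, taken singly, and the rest. By Lemma~\ref{lem:exact}, for each part $J$ some function $b+1_J$ lies in $\mathcal F$. So does $((b+1_J)/(b+1))^t$, which tends to $1_J$ as $t\to\infty$. For large $t$ these rational vectors form a basis in which $y$ has positive rational coordinates.
\end{IEEEproof}

\subsection{An infinite series from finitely many relations}
Fix $K=2^{20}$. A pair $(T,E)$ of $N\times N$ matrices is \emph{admissible} if $T$ is invertible and $E^2=E$. Let $P_s$, for $s\geq s_1$, be $2^s\times2^s$ matrices whose entries are combinations of $1,T,T^{-1},E$ with coefficients $0,\pm1$. The sequence is \emph{uniform} if one Turing machine computes any entry on a tape of $s$ cells and records it in its halting state. Each cell holds one read-only bit of the row index, one read-only bit of the column index, and one work bit. The machine can sense the ends of the tape.

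\begin{lemma}\label{lem:series}
Let $(P_s)$ be uniform. Suppose that in each characteristic $p$ every admissible pair satisfies $\rk P_s(T,E)\geq y_{s,p}N$ for all $s\geq s_1$, and that one admissible pair attains equality for all these $s$. Then for every large $s_0$ there is a rational $r$ such that
\[
\Big(r+\sum_{s\geq s_0}K^{-s}y_{s,p}\Big)\in\mathcal F,
\]
and $r\to0$ as $s_0\to\infty$. If the entries of the $P_s$ are constants, the same holds with the sum subtracted.
\end{lemma}
The proof is given in Appendix~\ref{app:series}.

\section{A network having a given linear coding capacity over each characteristic}\label{sec:main}
\subsection{Codes which store their own characteristic}
The digits stored by a code will be idempotent matrices. We need to replace them by commuting ones, at a cost polynomial in their number.

\begin{lemma}\label{lem:idem}
Let $e_1,\ldots,e_\ell$ be $N\times N$ idempotents over any field, with $\rk(e_ie_j-e_je_i)\leq d$ for all $i,j$. Over an extension field there are commuting $N\times N$ idempotents $e_i'$ with $\rk(e_i-e_i')\leq(3\ell)^{12}d$.
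\end{lemma}
The proof is given in Appendix~\ref{app:idem}. A polynomial bound of this kind for the Hilbert--Schmidt norm is used in \cite{slof}. Qualitative rank-metric results over $\mathbb C$ appear in \cite{eg}.

A \emph{certificate system} is a set of binary words of the form
\begin{equation}\label{eq:word}
w=110\;x_10z_10\;x_20z_20\cdots x_m0z_m0
\end{equation}
such that $p(w)=\sum_i2^{i-1}x_i$ is prime, and all words with the same prime $p$ have the same length $\ell(p)$. These words are the \emph{certificates} of $p$. A word (\ref{eq:word}) contains $11$ only at its start and ends in $0$. So two distinct occurrences of such words in a string never overlap.

\begin{theorem}\label{thm:general}
For every $\kappa$ there is an integer $A$ with the following property. Take a certificate system whose words of length $\ell$ can be recognized in space $\kappa\log\ell$. Let $y_p=y_0+t_p^+-t_p^-$ be positive for all $p$, where $t_p^\pm\geq0$ and $t_0^\pm=0$. Assume that
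\begin{enumerate}
\item $y_0$ is computable in space $o(\nu)$;
\item $t_p^+=O(p^{-A})$, and $t_p^+$ is computable from $p$ in space $o(\nu)+\kappa\log p$;
\item $t_p^-=0$ if $p$ has no certificate; otherwise $t_p^-=O(\ell(p)^{-A})$, and $t_p^-$ is computable from $p$ and $1^{\ell(p)}$ in space $o(\nu)+\kappa\log\ell(p)$.
\end{enumerate}
Then some network has $C_p=1/y_p$ for every characteristic $p$.
\end{theorem}
\begin{IEEEproof}
\textit{Digits.} Let $t$ be one of $y_0,t_p^+,t_p^-$. Use its algorithm to compute an integer $a_s$ with $|a_s-K^st|\leq1$. Put $D_s=\max(0,a_s-2)$, $d_0(t)=D_0$ and $d_s(t)=D_s-KD_{s-1}$. We have $D_s\geq K^st-3$, and $D_s\leq K^st-1$ whenever $D_s>0$. Hence
\[
t=\sum_{s\geq0}K^{-s}d_s(t),\qquad 0\leq d_s(t)\leq3K\ \ (s\geq1),\qquad d_s(t)=0\text{ if }K^st\leq1.
\]
Let $L_s=2^{\lfloor\theta s\rfloor}$, where the small rational $\theta>0$ will be chosen in terms of $\kappa$ alone, and take $A>40/\theta$. For large $s$ the decay assumptions give
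\begin{equation}\label{eq:support}
d_s(t_p^+)\neq0\ \Rightarrow\ p\leq L_s,\qquad\qquad d_s(t_p^-)\neq0\ \Rightarrow\ \ell(p)\leq L_s.
\end{equation}
Call a quantity \emph{small} if it is at most $2^{O(\theta s)+o(s)}$, with the $O$-constant depending only on $\kappa$.

\textit{Graphs as matrices.} Consider an acyclic graph with labelled edges, a start vertex and an end vertex. Let $g$ be the sum, over the paths from start to end, of the ordered products of the labels. Let $\mathsf A$ be the labelled adjacency matrix. By Schur complementation, the \emph{block}
\[
\begin{bmatrix}I-\mathsf A&\mathbf 1_{\rm end}\\ \mathbf 1_{\rm start}^{\mathsf T}&0\end{bmatrix}
\]
has the same corank as $g$ under every substitution of matrices. In particular, changing one label by a matrix of rank $D$ changes $\crk g$ by at most $D$.

\textit{The matrix $P_s^+$.} Take $d_s(y_0)$ zero $1\times1$ blocks. For each prime $q\leq L_s$, take $d_s(t_q^+)$ blocks of a graph with labels $1$ and exactly $q$ paths. Let $P_s^+$ be the direct sum of these blocks, padded by an identity matrix to size $2^s$. By (\ref{eq:support}), in characteristic $p$,
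\begin{equation}\label{eq:plus}
\rk P_s^+=2^s-d_s(y_0)-d_s(t_p^+).
\end{equation}

\textit{The matrix $P_s^-$.} For $1\leq\ell\leq L_s$, $1\leq j\leq3K$ and $w\in\{0,1\}^\ell$, define
\[
g_{\ell,j}(w)=\begin{cases}p(w)&\text{if $w$ is a certificate and }d_s(t^-_{p(w)})\geq j,\\ 1&\text{otherwise.}\end{cases}
\]
A machine reading $w$ decides which case holds in space $O(\theta s)+o(s)$. Its configurations, stamped with the time, form an acyclic graph of small size with labels $w_i$ and $1-w_i$. Join the rejecting configurations to the end vertex. Join the accepting ones to it through a graph of size $O(\ell)$ which computes $\sum_i2^{i-1}w_{4i}$. This expresses $g_{\ell,j}$ as a path sum, which we can now evaluate on matrices.

Put $e_i=T^iET^{-i}$. An edge labelled $e_i$ or $1-e_i$ can be replaced by a path with labels $T$, $T^{-1}$ and $E$ or $1-E$. Let $P_s^-$ be the direct sum of
\begin{itemize}
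\item $\ell$ blocks for $g_{\ell,j}(e_1,\ldots,e_\ell)$, for each $\ell$ and $j$;
\item $2^{\lceil s/2\rceil}$ blocks for $Ee_i-e_iE$, for each $1\leq i\leq2L_s$;
\end{itemize}
padded by an identity matrix to size $2^s$. Let $B_s=2^{\lceil s/2\rceil+1}L_s$ be the number of commutator blocks.

Index the rows and columns of $P_s^\pm$ by concatenating the parameters of a block, its copy number and the name of a vertex. Unused indices carry the padding. All fields have $O(\theta s)+o(s)$ bits, apart from a copy number of $\lceil s/2\rceil$ bits which need only be tested for equality. So for sufficiently small $\theta$ and large $s$, the blocks fit and both sequences are uniform.

\textit{The rank of $P_s^-$.} We claim that in characteristic $p$, for large $s$, every admissible pair satisfies
\begin{equation}\label{eq:minus}
\crk P_s^-(T,E)\leq\big(B_s+d_s(t_p^-)\big)N.
\end{equation}
Let $d$ be the largest rank of $Ee_i-e_iE$ for $1\leq i\leq2L_s$. By conjugation, $d$ bounds the ranks of all commutators among $e_1,\ldots,e_{2L_s}$. Lemma~\ref{lem:idem} gives commuting idempotents $e_i'$ within rank $(6L_s)^{12}d$ of them. Conjugating by powers of $T$ again,
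\[
\ell\,\crk g_{\ell,j}(e_1,\ldots,e_\ell)=\sum_{i=0}^{\ell-1}\crk g_{\ell,j}(e_{i+1},\ldots,e_{i+\ell})\leq\sum_{i=0}^{\ell-1}\crk g_{\ell,j}(e'_{i+1},\ldots,e'_{i+\ell})+Rd,
\]
where $R$ is small. In a common eigenbasis of the $e_i'$, each basis vector carries a binary string of eigenvalues. It contributes to the $i$-th term of the last sum only if the window starting at $i+1$ is a certificate of $p$ and $j\leq d_s(t_p^-)$. At most one of the $\ell$ windows is a certificate. So that sum is at most $N$, and it vanishes unless $\ell=\ell(p)$ and $j\leq d_s(t_p^-)$.

Summing over $\ell$ and $j$, the blocks of the first kind have total corank at most $d_s(t_p^-)N+3KL_sRd$. The commutator blocks have total corank at most $B_sN-2^{s/2}d$. We choose $\theta$ so small that $3KL_sR\leq2^{s/2}$ for large $s$, and (\ref{eq:minus}) follows.

One pair attains equality for all large $s$. If $p$ has a certificate $w$, take $N=\ell(p)$. Let $T$ be the cyclic shift, and choose the diagonal matrix $E$ so that $e_1,\ldots,e_N$ spell $w$ on one basis vector. The commutators vanish, and by (\ref{eq:support}) this vector supplies corank $d_s(t_p^-)N$. If $p$ has no certificate, or $p=0$, take $N=1$, $T=1$ and $E=0$.

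\textit{Assembly.} Apply Lemma~\ref{lem:series} to $P_s^-$, and its second form to $P_s^+$, using (\ref{eq:plus}) and (\ref{eq:minus}). The tails of $\sum K^{-s}2^s$ and $\sum K^{-s}B_s$ are rational, since $\theta$ is rational, and they tend to $0$. Adding the two resulting functions, $\mathcal F$ contains
\[
f_p=r+\sum_{s\geq s_0}K^{-s}\big(d_s(y_0)+d_s(t_p^+)-d_s(t_p^-)\big),
\]
where $r$ is rational and tends to $0$ as $s_0\to\infty$. The function $y-f$ involves only $r$ and the digits with $s<s_0$. It is therefore rational-valued. Since $t_p^\pm\to0$, it equals its value at $0$ for almost all $p$. For large $s_0$ it is positive, because $\inf_py_p>0$ and $f\to0$ uniformly. By Corollary~\ref{cor:finite} and Lemma~\ref{lem:closed}, $y=(y-f)+f\in\mathcal F$.
\end{IEEEproof}

\subsection{Networks which favour a given set of primes}
\begin{theorem}\label{thm:np}
Let $k/n$ be a positive rational and $P$ a recursively enumerable set of primes. There is a network with $C_p>k/n$ for $p\in P$, and $C_p=k/n$ in every other characteristic. If $P$ is in NP, the network can be chosen so that, for some constant $A$,
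\[
C_p\geq\frac kn\big(1+|p|^{-A}\big)\qquad\text{for all }p\in P.
\]
\end{theorem}
\begin{IEEEproof}
In (\ref{eq:word}), let $z$ be the table of an accepting computation on input $p$ of a machine recognizing $P$. Such tables can be checked in logarithmic space. In the general case use a deterministic machine and the shortest padding, so that the certificate is unique. In the NP case pad all tables to a length $|p|^a$, with $a$ fixed.

Apply Theorem~\ref{thm:general} with $y_0=n/k$, $t_p^+=0$ and $t_p^-=y_0\ell(p)^{-A_0}$ for $p\in P$, where $A_0$ is the exponent it provides. The constant $\kappa$ does not depend on $A_0$: if $\ell(p)>2^\nu y_0$ the algorithm prints $0$, and otherwise it does arithmetic on $O(\nu)$-bit numbers. For $p\in P$ we get $C_p=(k/n)/(1-\ell(p)^{-A_0})$, which gives both claims.
\end{IEEEproof}

Conversely, $\{p:C_p>k/n\}$ is recursively enumerable for every network, as one can search through the codes over $\F_p$.

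\subsection{Networks with prescribed real capacities}
\begin{theorem}\label{thm:real}
For every $\kappa$ there is an integer $A$ with the following property. Let $c_0,c_2,c_3,c_5,\ldots$ be positive reals, computable from $p$ in space $o(\nu)+\kappa\log|p|$, such that
\[
c_0-O(p^{-A})\ \leq\ c_p\ \leq\ c_0+O(|p|^{-A}).
\]
Then there is a network whose linear coding capacity over every field of characteristic $p$ is exactly $c_p$.
\end{theorem}
\begin{IEEEproof}
The primes are in NP \cite{pratt}, so there is a fixed certificate system with $|p|\leq\ell(p)\leq|p|^{O(1)}$ for all primes. Put $y_p=1/c_p$, and let $t_p^+$ and $t_p^-$ be the positive and negative parts of $y_p-y_0$. The $c_p$ are bounded away from $0$. Hence $t_p^+=O(p^{-A})$ and $t_p^-=O(|p|^{-A})$, and both are computable in space $o(\nu)+O(\kappa+1)\log|p|$. Theorem~\ref{thm:general} applies once $A$ is large in terms of $\kappa$.
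\end{IEEEproof}

\begin{corollary}
There is a network whose capacities $C_2<C_3<C_5<\cdots$ are strictly increasing and algebraically independent over $\mathbb Q$.
\end{corollary}
\begin{IEEEproof}
Take $c_0=1$ and $c_p=\exp(-p^{-A-1/2})$. If $p>2^\nu$ the algorithm prints $1$. Otherwise it evaluates power series on $O(\nu)$-bit numbers in space $o(\nu)$. So $\kappa$ does not depend on $A$. The numbers $\sqrt p$ are linearly independent over $\mathbb Q$, and the Lindemann--Weierstrass theorem applies.
\end{IEEEproof}

\section{Characteristic-dependent linear rank inequality}\label{sec:ineq}
For subspaces of a finite-dimensional space, $H$ denotes the dimension of their sum. We write $H(U|V)=H(U,V)-H(V)$ and $I(U;V)=\dim(U\cap V)$.

\begin{theorem}\label{thm:ineq}
Let $\mathcal N(G,\mu)$ be any network of Section~\ref{sec:main}, with $m$ sources and capacities $c_p$. The inequality
\begin{equation}\label{eq:ineq}
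H(A_1,\ldots,A_m)\leq\gamma H(U)+\sum_{j=1}^m\big(H(A_j|U,V_j)+I(A_j;V_j)\big)+\sum_rH\big(A_{w(r)}\,|\,A_j:j\in S(r)\big)
\end{equation}
holds for all subspaces over a field of characteristic $p$ if and only if $\gamma\geq m-\mu/c_p$.
\end{theorem}
\begin{IEEEproof}
Call $(A_j)$ \emph{$k$-feasible} if $H(A_j)\leq k$ for all $j$ and $A_{w(r)}\subseteq\sum_{j\in S(r)}A_j$ for all $r$. Given surjections $\F^k\to A_j$, the kernel of $\F^{mk}\to\sum A_j$ then contains the rows of a $k$-fitting matrix. Conversely, the quotient of $\F^{mk}$ by such rows gives a feasible family. So the supremum of $H(A_1,\ldots,A_m)/k$ over feasible families is $m-\beta_p(G)=m-\mu/c_p$.

For arbitrary subspaces, $H(A_j)\leq H(U)+H(A_j|U,V_j)+I(A_j;V_j)$. Factor out the excess of each $A_j$ over dimension $H(U)$. For each $r$, factor out also a complement of $A_{w(r)}\cap\sum_{j\in S(r)}A_j$ in $A_{w(r)}$. The dimension removed is at most the two sums in (\ref{eq:ineq}), and the images are $H(U)$-feasible. This proves the `if' part.

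Conversely, take a nearly optimal $k$-feasible family. Adjoin an independent space $U$ of dimension $k$, and let $V_j$ be the graph of a surjection $U\to A_j$. Both sums vanish, so (\ref{eq:ineq}) fails for any smaller $\gamma$.
\end{IEEEproof}

For the network of Theorem~\ref{thm:np}, the choice $\gamma=m-\mu n/k$ gives an inequality with rational coefficients which fails exactly in the characteristics belonging to $P$.

\section{Conclusion}
The linear coding capacity of one network can follow any NP property of the characteristic, with a gap which is inverse polynomial in the number of digits of $p$. Under the space and decay assumptions of Theorem~\ref{thm:real}, it can be prescribed exactly. All our sequences converge to $C_0$. We have not determined whether a network can keep a constant gap between two infinite sets of primes.

\appendices
\section{Proof of Lemma~\ref{lem:exact}}\label{app:exact}
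\textit{Elementary equations.} Add variables $Z,A_{il},B_{lj}$ and the relations $Y_{ij}=\sum_{l=1}^hA_{il}ZB_{lj}$. By naming subexpressions, rewrite all relations as equations $y=ax+b$, where each of the four symbols is a variable, $0$ or $1$. Suppose each equation holds up to rank $O(d)$. Then the original defect is $O(d)$, and each of the $h^2$ new relations holds up to rank $O(hd)$. Hence
\begin{equation}\label{eq:Z}
h\rk Z\geq x_pN-O(L+h^3)d.
\end{equation}
Conversely, any substitution extends to one in which the new relations hold exactly and $\rk Z=\lceil(\rk Y)/h\rceil$.

\textit{The pattern.} Fix an integer $M$ and put $N=Mk$. Rows and columns come in groups of $M$, so we describe the pattern by $N\times N$ blocks. Four row groups and four column groups meet in $I_{4N}$ and form the \emph{frame}. Any other row group has a part $u=(u_1,\ldots,u_4)$ in the frame columns. Any other column group has a part $v=(v_1,\ldots,v_4)^{\mathsf T}$ in the frame rows. In the Schur complement $\mathsf S$ of the frame, their common block is the original block minus $uv$. The total rank is $4N+\rk\mathsf S$.

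Blocks outside the frame rows and columns are free unless stated otherwise. A row group and a column group are \emph{incident} if their block is $0$. To \emph{check} $v_i$ means to add a row group with $u_i$ free, with the other $u_j$ zero, and with the block $I$ in the column group of $v$.

We use a von Staudt configuration (compare \cite{kpy}). \emph{Points} are column groups $(*,*,*,0)^{\mathsf T}$ with $v_1$ checked. \emph{Directions} are column groups $(0,*,*,0)^{\mathsf T}$ with $v_2$ checked. Vertical, horizontal and general \emph{lines} are row groups $(*,I,0,0)$, $(*,0,I,0)$ and $(*,*,I,0)$ respectively.
\begin{enumerate}
\item Take a point $Q_{a,b}$ for each pair of symbols. For $Q_{0,0}$ prescribe $v_2=v_3=0$. For $Q_{1,1}$ check $v_2$ and $v_3$ as well.
\item For each symbol $a$, take a vertical line incident with all $Q_{a,b}$ and a horizontal line incident with all $Q_{b,a}$. Take one general line incident with all $Q_{a,a}$.
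\item For each equation $y=ax+b$, take a direction and two general lines incident with it. One is incident with $Q_{0,0}$ and $Q_{1,a}$, and the other with $Q_{0,b}$ and $Q_{x,y}$.
\item Make $u_4$ free in the vertical line of $Z$. Add a column group $z=(*,0,0,*)^{\mathsf T}$ incident with this line, and check its $v_1$.
\item Add row groups $o_1,\ldots,o_M$ with frame part $(0,0,0,I)$, incident with all points and directions. In the group $z$, let $o_i$ be zero in the $i$-th of the $M$ columns and free in the others.
\end{enumerate}
Listing the $o_i$ and $z$ first, we have
\[
\mathsf S=\begin{bmatrix}\mathsf O&0\\ \mathsf L&\mathsf D\end{bmatrix}.
\]

\textit{Converse.} Put $e=\rk\mathsf O$ and $d=\rk\mathsf S-e$. Then both $\mathsf D$ and the restriction of $\mathsf L$ to $\ker\mathsf O$ have rank at most $d$. Write $\approx$ for equality up to rank $O(d)$, with an absolute constant.

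Each checked block of a point or direction is within rank $d$ of an invertible matrix. Multiplying on the right by the inverse, we give each point coordinates $(I,\xi,\upsilon,0)^{\mathsf T}$. The coordinates of $Q_{1,1}$ are also close to invertible matrices. So, after multiplying all $\xi$ and all $\upsilon$ on the left by two fixed invertible matrices, $Q_{1,1}$ has $\xi\approx\upsilon\approx I$.

Points on a vertical line have approximately the same $\xi$, and points on a horizontal line have approximately the same $\upsilon$. Points on a general line satisfy $\upsilon\approx\alpha\xi+\alpha'$ with fixed $\alpha,\alpha'$, and two general lines through one direction have approximately the same $\alpha$. By item 2, $Q_{a,b}$ has coordinates $\approx(X_a,X_b)$ for some matrices $X_a$ with $X_0=0$ and $X_1=I$. By item 3, $X_y\approx X_aX_x+X_b$. Thus (\ref{eq:Z}) holds for $X_Z$. Moreover $\rk X_Z\leq\rk u_1+O(d)$, where $u$ is the vertical line of $Z$.

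Now let $v$ be the frame part of $z$. Let $W_i\subseteq\F^k$ be the kernel of the $i$-th of the $M$ column blocks of $\mathsf O$, and put $W=\bigoplus_iW_i$. Then $W\subseteq\ker\mathsf O$ and $\dim W\geq N-Me$. The rows $o_i$ show that $v_4W=0$. The space $W\cap\ker\mathsf L$ has dimension at least $N-Me-d$. On it, the check makes $v_1$ injective and the incidence gives $u_1v_1=0$. Hence $\rk u_1\leq Me+d$, and (\ref{eq:Z}) gives
\[
x_pMk\leq hMe+O(L+h^3)d.
\]
The implied constant does not depend on $M$. Choose $M$ so that $hM$ is at least the coefficient of $d$, with $hM=O(L+h^3)$. Then $\rk\mathsf S=e+d\geq x_pk/h$, and so $\beta_p\geq4M+x_p/h$.

\textit{Achievability.} Take a substitution as in condition 2, and repeat it so that $M$ divides $N$ and $hM$ divides $\rk Y$. Extend it with $\rk Z=(\rk Y)/h$. Use the intended points, directions, lines and checks. For the group $z$, choose an invertible $v_1$ such that each of the $M$ column blocks of $v_4=Zv_1$ has rank $e=(\rk Z)/M$, and put $u_4=I$.

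Factor the $i$-th column block of $-v_4$ as $F_iG_i$ with inner dimension $e$. Choose the free blocks so that $\mathsf O=(F_iG_j)_{i,j}$ and so that all other free positions of $\mathsf S$ vanish. Only the violated equations remain, so $\rk\mathsf S\leq e+O(\epsilon N)$. Letting $\epsilon\to0$ gives $\beta_p=4M+x_p/h$. Multiplying by $h$ proves the lemma with $b=4hM$.\hfill$\blacksquare$

\section{Proof of Lemma~\ref{lem:series}}\label{app:series}
\textit{Replacing the machine by an automaton.} Describe a configuration by a state in $Q$ and a word in $\Sigma^s$. A letter consists of the three bits of a cell, a bit marking the head, and one base-$4$ digit of a clock, so $|\Sigma|=64$. For large $s$, every computation halts in at most $|Q|s2^s<4^s$ steps.

Let $\mathsf S$ send each configuration to its successor, with the clock increased by one. It sends a configuration to $0$ if it is halting or malformed, or if its clock is full. Then $\mathsf S$ is nilpotent. Let $\mathsf J$ send the column index $j$ to the sum over $i$ of the initial configurations with indices $(i,j)$. Let $\Omega$ send a halting configuration with row index $i$ to the recorded entry times the $i$-th basis vector, and all other configurations to $0$. Then $P_s=\Omega(I-\mathsf S)^{-1}\mathsf J$. So the matrix
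\begin{equation}\label{eq:As}
A_s=\begin{bmatrix}I-\mathsf S&\mathsf J\\-\Omega&0\end{bmatrix}\qquad\text{satisfies}\qquad\rk A_s(T,E)=|Q|64^sN+\rk P_s(T,E).
\end{equation}

Pad $A_s$ with zeros so that it is indexed by $(Q\sqcup\{\bullet\})\times\Sigma^s$. A finite automaton reading two words in parallel can verify a machine step and a clock increment. Hence there is a finite automaton, independent of $s$, with transition function $\delta$, start states $q_{\alpha\alpha'}$ and output forms $\lambda_q$ in $1,T,T^{-1},E$, such that the entry of $A_s$ at $((\alpha,w),(\alpha',w'))$ is $\lambda_{\delta(q_{\alpha\alpha'},w,w')}$.

\textit{The program.} Take variables $T,T',E$, a variable $X_q$ for each state of the automaton, and two $K\times K$ arrays $U,U'$ of variables. The relations are the entries of
\begin{equation}\label{eq:rel}
TT'=1,\qquad E^2=E,\qquad UU'=I,\qquad U(I_K\otimes X_q)U'=F_q,
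\end{equation}
where
\[
F_q=\big(X_{\delta(q,\sigma,\sigma')}\big)_{\sigma,\sigma'\in\Sigma}\oplus\big(I_{K-64}\otimes\lambda_q\big)
\]
and $T'$ stands for $T^{-1}$ in $\lambda_q$. These relations do not depend on $s_0$.

Consider a substitution of defect $d$. After changes of rank $O(d)$ we may assume that the first three equations hold exactly. For $E$, keep it on $\ker(E^2-E)=\ker E\oplus\ker(E-I)$ and make it zero on a complement.

Let $A_s[X]$ be $A_s$ with each output $\lambda_q$ replaced by $X_q$. Up to permutations, $A_s[F]$ is the direct sum of $A_{s+1}[X]$ and $K-64$ copies of $A_s(T,E)$. Also, $A_s[X]$ is a sum over $q$ of a $0/1$ matrix of size $O(64^s)$ tensored with $X_q$. So (\ref{eq:rel}) gives
\[
K\rk A_s[X]=\rk A_{s+1}[X]+(K-64)\rk A_s(T,E)+O(64^sd).
\]
Divide by $K^{s+1}$ and sum over $s\geq s_0$. Since $K^{-s}\rk A_s[X]\to0$, we obtain
\begin{equation}\label{eq:tel}
\rk A_{s_0}[X]=\Lambda\sum_{s\geq s_0}K^{-s}\rk A_s(T,E)+O(64^{s_0}d),\qquad\Lambda=(K-64)K^{s_0-1}.
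\end{equation}

\textit{Substitutions of small defect.} Fix an admissible pair of size $N$. Let $\Phi$ send a tuple $(X,T,E)$ to $(F,I_K\otimes T,I_K\otimes E)$. Up to a fixed permutation, the $X$-part of $\Phi^t(X,T,E)$ is the direct sum of a block of size $64^tN$ and a block independent of $X$. Put $\xi=(0,T,E)$. The tuples $\Phi(\xi)$ and $I_K\otimes\xi$ differ only in their $X$-parts. So the $X$-parts of $\Phi(\Phi^t\xi)$ and $I_K\otimes\Phi^t\xi$ agree, after one simultaneous conjugation, up to rank $64^tKN$. Thus $\Phi^t\xi$ extends to a substitution of size $K^tN$ and defect $o(K^t)$, whose pair consists of copies of the given one.

\textit{The value.} Take the objective $A_{s_0}[X]$, so that $h=O(64^{s_0})$. By (\ref{eq:As}), (\ref{eq:tel}) and the last paragraph, the program has value
\[
x_p=\Lambda\sum_{s\geq s_0}K^{-s}\big(|Q|64^s+y_{s,p}\big)
\]
with constant $O(64^{s_0})$. Lemma~\ref{lem:exact} gives $(b+x_p)/\Lambda\in\mathcal F$ with $b=O(2^{18s_0})$. Since $b/\Lambda\to0$, the first claim follows.

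If the entries are constants, $\rk A_s(T,E)/N$ does not depend on the pair. Take the objective $I-WA_{s_0}[X]$, where $W$ is an array of new variables. Its least rank over $W$ is $hN-\rk A_{s_0}[X]$. As (\ref{eq:tel}) is two-sided, the value is $h-x_p$, and we conclude in the same way.\hfill$\blacksquare$

\section{Proof of Lemma~\ref{lem:idem}}\label{app:idem}
Choose $\omega\in\{2,3\}$ different from the characteristic, and adjoin a primitive $\omega$-th root of unity $\zeta$. All groups below are finite powers of $\mathbb Z/\omega$, so their representations are diagonalizable. Put $V=\F^N$ and $[x,y]=xy-yx$. The first lemma is a form of the principle that a uniformly almost invariant subspace is close to an invariant one; see \cite{kp}.

\begin{lemma}\label{lem:median}
Let $\pi$ be a representation on $V$, and let $\rk[\pi(g),y]\leq r$ for all $g$. Then some $y'$ commuting with $\pi$ has $\rk(y-y')\leq2r$.
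\end{lemma}
\begin{IEEEproof}
The group acts diagonally on $V\oplus V$. Let $\Gamma$ be the graph of $y$, and put $\dist(W,W')=2\dim(W+W')-\dim W-\dim W'$. The average $\Psi(W)$ of $\dist(W,g\Gamma)$ over $g$ is invariant and submodular in $W$. So its minimizers are closed under sums, and the largest minimizer $W$ is invariant. Hence $\dist(W,\Gamma)=\Psi(W)\leq\Psi(\Gamma)\leq2r$.

Let $W_1$ be an invariant complement of $W_0=W\cap(0\oplus V)$ in $W$. It is the graph of an equivariant map on an invariant subspace. Extend this map by zero on an invariant complement, and call the result $y'$. Since $W_0\cap\Gamma=0$,
\[
\dim(W_1\cap\Gamma)\geq\dim(W\cap\Gamma)-\dim W_0\geq2\dim(W\cap\Gamma)-\dim W=N-\dist(W,\Gamma).
\]
So $y$ and $y'$ agree on a subspace of codimension at most $2r$.
\end{IEEEproof}

The constant in the next lemma does not depend on the sizes of the groups.

\begin{lemma}\label{lem:pair}
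Let $\pi$ and $\rho$ be representations of two groups on $V$, with $\rk[\pi(g),\rho(h)]\leq r$ for all $g,h$. Over an extension field there are commuting representations $\pi',\rho'$ on $V$ with $\rk(\pi(g)-\pi'(g))\leq128r$ and $\rk(\rho(h)-\rho'(h))\leq128r$ for all $g,h$.
\end{lemma}
\begin{IEEEproof}
\textit{Differentiation.} Let $f_\chi$ be the projections onto the character spaces of $\rho$. Adjoin indeterminates $t_\chi$, work over $\F(t)$, and put $y=\sum_\chi t_\chi f_\chi$. By Lemma~\ref{lem:median}, each $\pi(g)$ is within rank $2r$ of a matrix commuting with $\rho$. So $\rk[\pi(g),y]\leq4r$. By the same lemma over $\F(t)$, we can write $y-y'=PQ$, where $y'$ commutes with $\pi$ and the product has inner dimension at most $8r$.

Put $\varphi_\chi=\partial y'/\partial t_\chi$. These matrices commute with $\pi$, whose entries are constants, and
\[
f_\chi-\varphi_\chi=\frac{\partial P}{\partial t_\chi}Q+P\frac{\partial Q}{\partial t_\chi}.
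\]
So for all $\chi$ at once, $f_\chi$ and $\varphi_\chi$ induce the same map from $U=\ker Q$ to $V/W$, where $W=\operatorname{im}P$. In particular,
\begin{equation}\label{eq:sumrank}
\sum_\chi\rk(\varphi_\chi:U\to V/W)\leq\sum_\chi\rk f_\chi=N.
\end{equation}

\textit{Degeneration.} Number the character spaces of $\pi$, and let $\lambda(\tau)$ act on the $a$-th one by $\tau^a$. It commutes with every $\varphi_\chi$, so (\ref{eq:sumrank}) also holds for $\lambda(\tau)U$ and $\lambda(\tau)W$. Let $U_0$ and $W_0$ be their limits at $\tau=0$, which are spanned by the lowest non-zero components of the vectors of $U$ and of $W$. They are $\pi$-invariant and have the same dimensions as $U$ and $W$. Ranks do not increase under specialization, so (\ref{eq:sumrank}) holds for $U_0$ and $W_0$.

\textit{Realization.} We proceed as in the minimal realization of a linear system \cite{hk}. Let $M_\chi$ be the image of $\varphi_\chi:U_0\to V/W_0$, and let $M$ be the external direct sum of the $M_\chi$. The first group acts on each $M_\chi$ through $\pi$. Let the second act on it by $\chi$. These actions $\pi_M$ and $\rho_M$ commute. As $\dim M\leq N$, we may add a trivial summand to make $\dim M=N$.

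Define an equivariant map $\alpha:V\to M$ by $v\mapsto(\varphi_\chi v)_\chi$ on $U_0$, and by zero on an invariant complement. Let $\gamma:M\to V$ be a lift of the summation map to $V/W_0$, taken to be zero on the added summand. The matrix $\sum_\chi\chi(h)\varphi_\chi$ agrees with $\gamma\rho_M(h)\alpha$ as a map $U_0\to V/W_0$. It agrees with $\rho(h)$ as a map $U\to V/W$. Therefore
\[
\rk\big(\gamma\rho_M(h)\alpha-\rho(h)\big)\leq32r.
\]
Taking $h$ to be the identity shows that $\alpha$ is within rank $32r$ of an isomorphism $\tilde\alpha$, and that $\gamma$ is within rank $64r$ of $\tilde\alpha^{-1}$. Put $\pi'=\tilde\alpha^{-1}\pi_M\tilde\alpha$ and $\rho'=\tilde\alpha^{-1}\rho_M\tilde\alpha$. They are within rank $64r$ of $\pi$ and $128r$ of $\rho$ respectively.
\end{IEEEproof}

We now prove Lemma~\ref{lem:idem}. Put $g_i=I+(\zeta-1)e_i$, so that $g_i^\omega=I$. For $a\in\{0,\ldots,\omega-1\}^\ell$, write $g^a=g_1^{a_1}\cdots g_\ell^{a_\ell}$. We claim that if $\ell$ is a power of two, then some representation $\pi$ of $(\mathbb Z/\omega)^\ell$ over an extension field satisfies $\rk(\pi(a)-g^a)\leq\ell^{12}d$ for all $a$.

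This is clear for $\ell=1$. Given $2\ell$ idempotents, take representations $\pi$ and $\rho$ for the two halves. Each product $g^a$ from one half has at most $2\ell$ factors. Hence the commutators of $\pi$ with $\rho$ have rank at most $r=4\ell^{12}d+4\ell^2d$. By Lemma~\ref{lem:pair}, the representation $\pi'(a)\rho'(a')$ has error at most
\[
2\ell^{12}d+256r\leq2050\,\ell^{12}d\leq(2\ell)^{12}d,
\]
which proves the claim.

For general $\ell$, add zero idempotents to reach a power of two. Let $e_i'$ be the projection onto the $\zeta$-eigenspace of the $i$-th generator under $\pi$. It is a polynomial of degree at most two in that generator, and $e_i$ is the same polynomial in $g_i$. So the $e_i'$ commute, and $\rk(e_i-e_i')\leq2(2\ell)^{12}d\leq(3\ell)^{12}d$.\hfill$\blacksquare$

\end{document}
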